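# A Short Proof of the Minimax Deviation Theorem for Location Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that $n$ observations lie in an interval of length one and that $m$ of them, with $1\le m<n/2$, are changed arbitrarily. Croux (1996) showed that the smallest worst-case deviation of a symmetric, affine equivariant, univariate location estimator is $1/(\lceil n/m\rceil-2)$. Most of his proof is devoted to an exact formula for L-estimators and to checking that a particular L-estimator is optimal. Here both steps are reduced to a few lines. A classical integral identity shows that, for an L-estimator which trims at least $m$ observations on each side, only data sets of zeros and ones need to be considered. Optimal scores can then be recognized by inspection.

**Key words:** L-estimator, Location estimator, Maximum deviation, Robustness, Threshold decomposition.

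**AMS subject classifications:** 62F35, 62G35

## 1 Introduction

A robust estimator should move little when a few observations are corrupted. The breakdown point (Donoho and Huber 1983) records how much contamination makes the movement unbounded. The maximum deviation curve of Croux (1996) measures how large the movement can be before that happens, without reference to a model distribution. A related quantity, with the sample held fixed, has been studied for M-estimators by Ke and Avella Medina (2026). The purpose of this note is to simplify the proof of Croux's main result.

Throughout, an estimator is a function $T:\mathbb R^n\to\mathbb R$ that is invariant under permutations of the data and satisfies

$$T(aX+b)=aT(X)+b\qquad\text{for all } a,b\in\mathbb R. \tag{1.1}$$

Write $N_m(X)$ for the data sets that differ from $X$ in at most $m$ coordinates. We always take $1\le m<n/2$.

**Definition:**

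$$\mathrm{MDC}(m,T)=\sup\{|T(X)-T(Y)|;\ X\in[0,1]^n,\ Y\in N_m(X)\}. \tag{1.2}$$

Croux uses the interval $[-1/2,1/2]$, which gives the same number by (1.1). His result is

$$\min_T\ \mathrm{MDC}(m,T)=\frac1q,\qquad\text{where } q=\Big\lceil\frac nm\Big\rceil-2. \tag{1.3}$$

It comes in three parts: a lower bound, a formula for the curve of an L-estimator, and the optimality of an explicit estimator $\mathrm{WT}_n^m$. All three are proved below, under the same theorem numbers.

The closest other work is in distributed computing. Dolev et al. (1986) studied the mean of equally spaced order statistics of a trimmed sample, and proved matching upper and lower bounds for its convergence rate in approximate agreement. Their estimator, averaged with its mirror image, also attains (1.3), and the idea of spacing the ranks $m$ apart is theirs. Kieckhafer and Azadmanesh (1994) considered means of more general subsequences.

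Our tool is also old. Identity (2.5) below is the sample version of a formula from the asymptotic theory of L-statistics (Boos 1979; Serfling 1980, Chapter 8). In signal processing the same device is called threshold decomposition (Fitch et al. 1984). The contribution of this note is the observation that the identity gives the exact maximum deviation at once. None of the cited results is assumed in the proofs.

Section 2 contains the complete proof. In Section 3 it is compared with the earlier arguments.

## 2 The Lower Bound and Its Attainment

Let $Z_k$ consist of $k$ zeros followed by $n-k$ ones, and put $h(k)=T(Z_k)$ for $0\le k\le n$. Restricting (1.2) to these data sets gives

$$\mathrm{MDC}(m,T)\ \ge\ D:=\max_{|k-l|\le m}|h(k)-h(l)|. \tag{2.1}$$

We show that $D\ge 1/q$ whenever the maximum deviation is finite, and that (2.1) is an equality for sufficiently trimmed L-estimators. The first step is Croux's argument, based on the exact fit property (Rousseeuw and Leroy 1987).

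**Theorem 1.** *Every estimator satisfies $\mathrm{MDC}(m,T)\ge 1/q$.*

**Proof:** We may assume that $\mathrm{MDC}(m,T)$ is finite. Every multiple $aZ_{n-m}$ lies in $N_m(Z_n)$, so $a\,h(n-m)$ is bounded in $a$. Hence $h(n-m)=0$. Since $Z_m$ is a permutation of $1-Z_{n-m}$, also $h(m)=1$. One can go from $m$ to $n-m$ in $\lceil (n-2m)/m\rceil=q$ steps of length at most $m$, so $1\le qD$. $\square$

**Remark:** If $T$ is bounded on $N_d(Z_n)$ for some $0\le d<n/2$, the same proof, going from $d$ to $n-d$, gives $\mathrm{MDC}(m,T)\ge 1/\lceil (n-2d)/m\rceil$. When $(d+1)/n$ is the breakdown point, this is Croux's Lemma 1.

An L-estimator has the form

$$T(X)=\sum_{i=1}^n w_i\,x_{(i)},\qquad \sum_{i=1}^n w_i=1,\qquad w_i=w_{n+1-i}, \tag{2.2}$$

where $x_{(1)}\le\dots\le x_{(n)}$. The two conditions on the scores $w_i$ ensure (1.1). Croux also requires $w_i\ge0$, but we allow scores of either sign. For an L-estimator,

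$$h(k)=\sum_{i>k}w_i. \tag{2.3}$$

Thus $D$ is the largest absolute value of a sum of at most $m$ consecutive scores.

**Theorem 2.** *If the first $r$ scores of an L-estimator $T$ vanish, and $r\ge m$, then $\mathrm{MDC}(m,T)=D$. In particular, if the scores are non-negative,*

$$\mathrm{MDC}(m,T)=\begin{cases}\displaystyle\max_{r+1\le l\le n-r-m+1}\ \sum_{i=l}^{l+m-1}w_i&\text{if } m<n-2r,\\[3mm] 1&\text{if } m\ge n-2r.\end{cases} \tag{2.4}$$

**Proof:** Take $X\in[0,1]^n$ and $Y\in N_m(X)$. Let $k_X(t)$ and $k_Y(t)$ count the observations $\le t$ in the two data sets. Since $x_{(i)}>t$ exactly when $i>k_X(t)$, and likewise for $Y$,

$$x_{(i)}-y_{(i)}=\int_{-\infty}^{\infty}\big(\mathbf 1\{i>k_X(t)\}-\mathbf 1\{i>k_Y(t)\}\big)\,dt.$$

Multiply by $w_i$ and sum over $i$. By (2.3),

$$T(X)-T(Y)=\int_{-\infty}^{\infty}\big(h(k_X(t))-h(k_Y(t))\big)\,dt. \tag{2.5}$$

The two counts differ by at most $m$, so the integrand is at most $D$ in absolute value. It vanishes outside $[0,1]$, because there $k_X(t)$ is $0$ or $n$, and the first and last $m$ scores are zero. Hence $|T(X)-T(Y)|\le D$, and (2.1) is an equality.

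For (2.4), note that non-negative scores have their largest sum on a block that is as long as allowed and lies within the ranks $r+1,\dots,n-r$. These ranks carry total weight one. $\square$

It remains to choose the scores. Call a set $A\subset\{m+1,\dots,n-m\}$ *spread* if it has $q$ elements, any two of which differ by at least $m$. The definition of $q$ says that

$$(q+1)m<n\le(q+2)m, \tag{2.6}$$

so $A_0=\{m+1,2m+1,\dots,qm+1\}$ is spread.

**Theorem 3.** *For every spread set $A$, the L-estimator*

$$T_A(X)=\frac1{2q}\sum_{i\in A}\big(x_{(i)}+x_{(n+1-i)}\big)$$

*has $\mathrm{MDC}(m,T_A)=1/q$.*

**Proof:** The first $m$ scores vanish. Any $m$ consecutive ranks contain at most one element of $A$ and at most one of $n+1-A$, so $D\le 2/(2q)$. Now apply Theorems 2 and 1. $\square$

This completes the proof of (1.3).

**Example:** Croux's estimator is a special case. Put $j=\lfloor\lfloor n/2\rfloor/m\rfloor=\lfloor n/(2m)\rfloor$ and $P_i=x_{(im+1)}+x_{(n-im)}$. His definition, with scores added whenever two ranks coincide, reads

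$$\mathrm{WT}_n^m=\frac1q\sum_{i=1}^{j-1}P_i+\beta P_j,$$

where $\beta$ makes the scores sum to one. Slide the last $\lfloor q/2\rfloor$ elements of $A_0$, if there are any, together to the right until the largest is $n-m$. The resulting set $A$ is still spread, and

$$T_A=\frac1{2q}\Big(\sum_{i=1}^{\lceil q/2\rceil}P_i+\sum_{i=1}^{\lfloor q/2\rfloor}P_i\Big).$$

By (2.6), $\lceil q/2\rceil\le j\le\lfloor q/2\rfloor+1$. So $P_i$ has coefficient $1/q$ for $i<j$ and coefficient zero for $i>j$. The coefficient of $P_j$ must then be $\beta$, and $T_A=\mathrm{WT}_n^m$.

## 3 Comparison with the Earlier Proofs

The lower bound already had a short proof, and we have only left out the passage through the breakdown point. The simplification lies in Theorems 2 and 3.

Croux proves Theorem 2 by first locating the worst contamination through monotonicity. In the main case he then splits the deviation into three sums, expands one of them in spacings, interchanges a double sum, and recombines the resulting bounds using the symmetry of the scores. A second case is treated separately, and an extremal sample is constructed for each. In the proof above, (2.5) holds for every contamination, so the worst one need not be found. There is a single estimate, and its sharpness is the trivial inequality (2.1). As monotonicity is not used, the equality $\mathrm{MDC}(m,T)=D$ extends to signed scores.

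For Theorem 3, Croux distinguishes cases according to the distance between the two central ranks, and reduces them to inequalities between floors and ceilings. Viewing the scores as a spread set together with its mirror image removes these cases, since the two sets may interleave or overlap in any way.

The route through Dolev et al. (1986) requires following two multisets through the trimming, proving that their selected order statistics interlace, and bounding the differences by a telescoping sum. It concerns equal weights and does not give (2.4) for general scores. The present proof needs none of these steps. Its only input about the contamination is that changing $m$ observations changes a count by at most $m$.
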